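# AUDIT: Constrained Kernelized Bandits with Any Unknown Variation Budget and a Vanishing Slater Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam selection for mobile robots must follow a time-varying channel while limiting interference at neighboring receivers. Alemdar et al. model this task as a constrained kernelized bandit. They obtain dynamic regret and violation $\tilde O(B^{1/4}T^{3/4})$ over $T$ slots without knowing the variation budget $B$, using a base algorithm that relies on a Slater margin $\tau$. We present AUDIT, an algorithm that knows neither $B$ nor $\tau$. We assume a finite codebook, an oblivious environment that is feasible in every slot, and Gaussian noise of known variance. For every $B\ge1$, with high probability, AUDIT has cancellation-free violation $B^{1/3}T^{2/3}$ and dynamic regret
$$B^{1/3}T^{2/3}+\mathbf 1\{B>T^{1/3}\}\min\Big\{T,\ \frac{B^{1/4}T^{7/12}}{\tau},\ \frac{T^{7/9}}{\tau}\Big\}.$$
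These bounds omit logarithms and a factor $\sqrt m\,\gamma^{5/6}$, where $m$ is the number of constraints and $\gamma$ is the information gain. For a fixed codebook with at least three beams and a nonsingular kernel matrix, this regret is optimal, up to logarithms, among algorithms with $\tilde O(T^{2/3})$ regret and violation on stationary channels. In particular, a margin of $T^{-1/9}$ suffices for the rate $B^{1/3}T^{2/3}$ at all $B\ge1$, and the exponent $1/9$ is sharp. A second tuning gives $T^{3/4}+B^{1/3}T^{2/3}$ for all budgets with no margin, and the exponent $3/4$ is also sharp.

**Keywords:** kernelized bandits, beam selection, time-varying constraints, dynamic regret, Slater condition

## 1 Introduction

An access point serving a mobile robot picks a beam from a codebook in every slot. It observes the signal strength at that robot and the interference at other robots, and both drift as the robots move. REMARKABLE [1] treats this as a non-stationary kernelized bandit with a constraint. Its main result (Theorem 1 there) bounds dynamic regret and violation by $\tilde O(B^{1/4}T^{3/4})$ when the total variation $B$ is unknown.

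Without constraints, the optimal order is $B^{1/3}T^{2/3}$, and it is attainable without knowing $B$ [7, 10]. We determine when this remains true under constraints, and how much is lost when it does not.

### 1.1 Challenges

• **Problem 1** ***(unknown variation)***: The learner must decide how much to explore without knowing how fast the channel moves. Fast, small oscillations look like noise.

• **Problem 2** ***(small margin)***: Under a strict interference limit, even the safest policy may satisfy the constraint by only a small margin $\tau$. An error in the constraint can then be amplified by $1/\tau$ in the optimal reward.

• **Problem 3** ***(cancellation)***: The violation metric of [1] lets quiet slots offset slots with excess interference. A neighboring receiver is disturbed in the latter slots regardless.

### 1.2 Proposed Approach

1) We forecast the reward and the constraints by online regression and explore around the forecast. A dual variable multiplies the positive part of the predicted violation and grows geometrically. Violation incurred at a high dual value earns surplus reward, which pays for the amplified errors. This handles *Problems 2 and 3*, provided the total forecast error stays within a chosen allowance.

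2) To address *Problem 1*, we test that allowance. At random times we freeze a forecast and estimate its squared error from a short burst of fresh samples. We call this an *audit*. When the audits fail, the allowance doubles. Only the error that escapes the audits is multiplied by $1/\tau$, and it is of lower order than $B^{1/3}T^{2/3}$.

### 1.3 Summary of Contributions

The upper bounds hold for a finite codebook, an oblivious feasible environment, and Gaussian noise of known variance. Here they omit a factor $\sqrt m\,\gamma^{5/6}$. The lower bounds hold for every fixed codebook with at least three beams and a nonsingular kernel matrix.

(1) We bound dynamic regret and cancellation-free violation for every unknown budget and every unknown margin, including zero (Theorem 1). The violation bound does not depend on the margin.

(2) We prove a matching lower bound on the margin-dependent term of the regret, for all algorithms with the same stationary guarantee (Theorem 2).

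(3) For $B\ge1$ and $\tau\ge T^{-1/9}$, we improve both bounds of [1] to the optimal $\tilde O(B^{1/3}T^{2/3})$. No algorithm does so for all budgets at a polynomially smaller margin (Corollary 1).

(4) With no margin, a second tuning gives $\tilde O(T^{3/4}+B^{1/3}T^{2/3})$ for all budgets, and the exponent $3/4$ cannot be lowered (Corollary 2).

## 2 Related Work

• **Non-stationary Learning with Constraints:** The closest works are [1] and Deng et al. [2]. The latter assume a Slater margin, use it to clip the dual variable, and obtain regret of order $\tau^{-1}\gamma^{7/8}BT^{3/4}$ for unknown $B$. REMARKABLE tunes their restart interval by the bandit-over-bandit method, following [5].

Si Salem [3] studies finitely many arms when a single policy is strictly feasible in all slots, with a known margin. In terms of the loss variation $V_T$, the expected regret there is $\tilde O(V_T^{1/3}T^{2/3})$ for known $V_T$ and $\tilde O(V_T^{1/3}T^{7/9})$ otherwise. The expected violation is $\tilde O(\sqrt T)$. This is smaller than ours, but it allows cancellation and uses the common feasible policy.

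For constrained MDPs, Ding and Lavaei [4] require known budgets together with either a known margin or local variation budgets. Stradi et al. [6] bound cancellation-free violation through a corruption-type measure of non-stationarity.

• **Non-stationary Learning without Constraints:** The order $B^{1/3}T^{2/3}$ is due to Besbes et al. [7]. Randomly scheduled exploration at several scales removes the need to know the non-stationarity [8, 9], and our bursts borrow this idea. For kernels, Hong et al. [10] obtain $\tilde O(\gamma^{1/3}B^{1/3}T^{2/3}+\sqrt{\gamma T})$; see also [11, 12]. Their dependence on $\gamma$ is better than ours, and we claim no optimality in $\gamma$.

• **Tools Taken from Earlier Work:** The reduction from bandits to online regression is from [13], and log-determinant exploration is from [14] (see also [10]). Exponentially growing dual weights were used to avoid Slater's condition in [15]. A regression-based reduction without that condition appears in [16]. Our forecaster combines the online Newton step [17] with sleeping experts [18, 19], in the manner of [20]. Estimating a squared error more accurately than the function itself underlies adaptive confidence sets [21], and random-sign alternatives are standard in nonparametric testing [22]. The clipping in Lemma 1 follows Catoni [23]. Our contribution is the audit scheme, its coupling with the dual variable, and the matching bounds in $B$, $T$ and $\tau$.

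## 3 Motivation for Designing AUDIT

This section gives intuition only. Sec. 6.6 makes it rigorous.

• **Setup:** Consider a quiet beam with margin $\tau$ and two strong beams that exceed the interference limit. The second strong beam is worse than the first by $a$. A learner whose regret and violation are at most $v$ can use it only about $v/a$ times.

• **Observation:** Now let the interference of that beam move by $\pm2a$, with a new random sign every $n$ slots. The variation is $B\approx aT/n$, and the benchmark gains about $\min\{T,aT/\tau\}$. Even if the learner samples in bursts, it cannot detect the oscillation while $na^3v\lesssim1$. Since $n\ge1$, the largest undetectable value of $aT$ is of order
$$H(B,v)=\min\Big\{\Big(\frac{BT^3}{v}\Big)^{1/4},\ \frac{T}{v^{1/3}}\Big\}.\tag{1}$$
AUDIT is designed to detect everything above this level.

## 4 AUDIT Model

### 4.1 System Model

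Let $\mathcal C$ be a finite codebook and $k$ a kernel on it with $k(\omega,\omega)\le1$. Its RKHS $\mathbb H$ is finite-dimensional, with norm $\|\cdot\|$ and features $k_\omega=k(\omega,\cdot)$.

Slot $t\le T$, where $T\ge2$, has a reward $f_t$ and constraints $g_t^1,\dots,g_t^m$, with $m\ge1$. All these functions lie in the unit ball of $\mathbb H$ and are fixed before play starts. Write $h_t^0=f_t$, $h_t^i=g_t^i$ and $M=m+1$.

In slot $t$ the learner draws $\omega_t$ from a policy $\pi_t$ in the simplex $\Pi$ over $\mathcal C$. It observes $y_t^i=h_t^i(\omega_t)+\eta_t^i$ for $0\le i\le m$. The noises are independent $\mathcal N(0,\sigma^2)$, and $\sigma\in(0,1]$ is known.

This covers the model of [1], which has two kernels $k,\tilde k$ and a threshold $\rho$. One uses the kernel $(k+\tilde k+1)/3$, subtracts $\rho$ from the constraint, and rescales by a constant.

For $\pi\in\Pi$, put
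$$h(\pi)=\mathbb E_\pi h(\omega),\quad \|h\|_\pi^2=\mathbb E_\pi h(\omega)^2,\quad \Sigma_\pi=\mathbb E_\pi[k_\omega\otimes k_\omega],\quad S_\pi=\Sigma_\pi+I/T.$$
For a positive operator $S$, let $\|h\|_S^2=\langle h,Sh\rangle$. As in [10], we use the information gain
$$\gamma=\max\Big\{1,\ \max_{\pi\in\Pi}\ln\det(I+T\Sigma_\pi)\Big\}.$$
Since $x/(1+x)\le\ln(1+x)\le x$, we have $\operatorname{tr}(S_\pi^{-1}\Sigma_\pi)\le\gamma\le T$. Also $\gamma\le|\mathcal C|\ln(1+T)$, so $\gamma$ is logarithmic for a fixed codebook.

### 4.2 Problem Formulation

The variation budget is
$$B=\sum_{t<T}B_t,\qquad B_t=\max_i\|h_{t+1}^i-h_t^i\|_\infty .$$
The supremum norm is at most the RKHS norm used in [1].

An instance has *margin* $\tau\in[0,1]$ if each slot has a policy $\pi_t^\circ$ with $g_t^i(\pi_t^\circ)\le-\tau$ for all $i$. Margin $0$ means feasibility, which we always assume.

Let $\pi_t^*$ maximize $f_t(\pi)$ subject to $g_t^i(\pi)\le0$ for all $i$, and let $f_t^*=f_t(\pi_t^*)$. With $G_t(\pi)=\max_i[g_t^i(\pi)]_+$, define
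$$\mathrm{DynR}(T)=\sum_t\big(f_t^*-f_t(\pi_t)\big),\qquad V(T)=\max_i\sum_tg_t^i(\pi_t),\qquad V^+(T)=\sum_tG_t(\pi_t).$$
The first two are the metrics of [1]. The third allows no cancellation across slots, and $V(T)\le V^+(T)$.

## 5 Adaptive Beam Selection with AUDIT

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c$. Set
$$J=\lceil\log_2T\rceil,\qquad L=\lceil\log_2(8MT^2/\delta)\rceil,\qquad A=cL\sqrt M\,\gamma^{5/6}.$$
Then $L\ge\max\{J,6\}$. The algorithm runs in epochs. An epoch with *allowance* $v\ge T^{2/3}$ uses, for levels $j=1,\dots,J$,
$$\varepsilon=\frac{Av}{T},\quad K=LAv,\quad \varepsilon_j=2^j\varepsilon,\quad n_j=\Big\lceil\frac{T^3}{8^jv^4}\Big\rceil,\quad R_j=\frac{\varepsilon\varepsilon_jT}{\gamma n_j}.$$
Because $v\ge T^{2/3}$,
$$n_j\le T^{1/3},\qquad \varepsilon^2T\ge A^2T^{1/3}.\tag{2}$$

### 5.1 Forecasting the Reward and the Constraints

One forecaster runs for each $i$ over the whole horizon. We omit the index $i$ here.

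An expert starts at every slot $s$ with $\theta_{s,s}=0$. Let $\Gamma_{s,t}=I+\sum_{r=s}^tk_{\omega_r}\otimes k_{\omega_r}$. The iterate $\theta_{s,t+1}$ is the $\|\cdot\|_{\Gamma_{s,t}}$-projection onto the unit ball of
$$\theta_{s,t}+(y_t-\theta_{s,t}(\omega_t))\,\Gamma_{s,t}^{-1}k_{\omega_t}.$$
With $Y=2+\sqrt{2L}$, the forecast $\hat h_t$ is the average of $(\theta_{s,t})_{s\le t}$ with weights proportional to
$$w_{s,t}=\exp\Big(\frac1{2Y^2}\sum_{r=s}^{t-1}\big[(y_r-\hat h_r(\omega_r))^2-(y_r-\theta_{s,r}(\omega_r))^2\big]\Big).$$
It lies in the unit ball. We write $\hat f_t$, $\hat g_t^i$ and $\hat G_t$ for the quantities computed from the forecasts.

### 5.2 Base Algorithm

Given a dual variable $\phi_t\ge1$, define the predicted loss and gap
$$\hat\ell_t=\hat G_t-\hat f_t/\phi_t,\qquad \hat\Delta_t=\hat\ell_t-\min_\Pi\hat\ell_t .$$
The gap is convex and takes values in $[0,3]$. Let $\hat\pi_t$ minimize it, and put $\Phi_t=\max_\Pi(\hat f_t-\phi_t\hat G_t)$. Then
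$$\hat f_t(\pi)=\Phi_t+\phi_t\big(\hat G_t(\pi)-\hat\Delta_t(\pi)\big).\tag{3}$$
The exploration designs and the default policy are
$$P_t^j\in\arg\min_{P\in\Pi}\Big\{\hat\Delta_t(P)-\frac{\varepsilon_j}{\gamma}\ln\det S_P\Big\},\qquad Q_t=\sum_{j=1}^J2^{-j}P_t^j+2^{-J}\hat\pi_t .$$
We assume that all convex programs are solved exactly. The *predicted shortfall* of the played policy is $q_t=\max\{\Phi_t,-1\}-\hat f_t(\pi_t)$, which is at most $2$.

### 5.3 Addressing Non-Stationary Conditions

**5.3.1 Audit Schedule.** Consider an epoch starting at $t_0$ and a level $j$, and write $n=n_j$. For $b\ge1$ let $t_b=t_0+bn-1$. Define the *block* and its *window*
$$\mathcal I_b=\{t_b,\dots,t_b+n-1\},\qquad \mathcal W_b=\{t_b-n+1,\dots,t_b\}.$$
Only blocks contained in $[1,T]$ are used. An active block audits the forecast made at one slot $s\in\mathcal W_b$. When $n=1$, this is the current forecast.

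**5.3.2 Audit Statistic.** Each slot receives a random label $j_t\in\{1,\dots,2J\}$. For an active level-$j$ block that audits slot $s$, put $S=S_{P_s^j}$ and, for $t\in\mathcal I_b$,
$$\xi_t=2J\,\mathbf 1\{j_t=j\},\qquad r_t^i=y_t^i-\hat h_s^i(\omega_t),\qquad Z_t^i=\xi_tr_t^iS^{-1/2}k_{\omega_t}.$$
The statistic is $U=\sum_{i=0}^mU^i$, where
$$U^i=\frac1{n^2}\Big[\sum_{t\ne t'}\langle Z_t^i,Z_{t'}^i\rangle+\sum_t\xi_t\big((r_t^i)^2-\sigma^2\big)\Big].$$
For an inactive block, $U=0$. Let $\psi$ denote clipping to $[-1,1]$.

**Algorithm 1 (AUDIT).** The input is an initial allowance $v=v_0\ge T^{2/3}$. Each epoch starts with $\phi=1$, $X_1=\dots=X_J=0$, and a new schedule. In slot $t$:

1. Compute the forecasts, the designs $P_t^j$, and $Q_t$.
2. For each level $j$ with a block starting at $t$, activate that block with probability $2^{-j}$. If it is active, draw its audited slot uniformly from its window.
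3. Draw $j_t$ uniformly. If $j_t\le J$ and $t$ lies in an active level-$j_t$ block auditing slot $s$, draw $\omega_t\sim P_s^{j_t}$. Otherwise draw $\omega_t\sim Q_t$. The policy $\pi_t$ is the law of $\omega_t$ given everything before this step.
4. Observe the feedback, update the forecasters, and set $\phi_{t+1}=\phi_t\big(1+\hat G_t(\pi_t)/(180K)\big)$. For each level-$j$ block ending at $t$, add $\psi(U/R_j)$ to $X_j$.
5. End the epoch and double $v$ if one of the following holds, with sums over the epoch so far:
   (a) $\sum_r\hat\Delta_r(\pi_r)>140K$; (b) $\sum_rq_r>180K$; (c) $X_j>2L$ for some $j$.

### 5.4 Performance Guarantees

Recall $H$ from (1). We read $x/0$ as $+\infty$.

**Theorem 1.** *In the model of Sec. 4, run Algorithm 1 with any $v_0\ge T^{2/3}$. On every instance with budget $B\ge0$ and margin $\tau\in[0,1]$, with probability at least $1-\delta$,*
$$V^+(T)=O\Big(L^3\sqrt M\gamma^{5/6}\big[v_0+B^{1/3}T^{2/3}\big]\Big),$$
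$$\mathrm{DynR}(T)=O\Big(L^2\sqrt M\gamma^{5/6}\Big[v_0+B^{1/3}T^{2/3}+\mathbf 1\{H(B,v_0)>v_0\}\min\Big\{T,\frac{H(B,v_0)}\tau\Big\}\Big]\Big).$$
*The hidden constants are absolute.*

**Theorem 2.** *Let $m=1$. Fix $\sigma$ and a codebook with at least three beams and a nonsingular kernel matrix. There are $c_0,c_2>0$, depending only on these, such that the following holds whenever $\tau\in[0,c_0]$, $v\ge1$ and $c_2H(B,v)\ge v$.*

*Suppose that an algorithm, which may know $\tau$, satisfies $\mathrm{DynR}(T)\le v$ and $V(T)\le v$ with probability at least $0.9$ on every stationary instance with margin $\tau$. Then on some instance with margin $\tau$ and variation at most $B$, even in RKHS norm,*
$$\Pr\big[\mathrm{DynR}(T)\ge c_2\min\{T,H(B,v)/\tau\}\big]\ge0.3 .$$

For $v_0=T^{2/3}$, the regret in Theorem 1 has three regimes:

| Budget | Term added to $B^{1/3}T^{2/3}$ |
|---|---|
| $1\le B\le T^{1/3}$ | none |
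| $T^{1/3}<B\le T^{7/9}$ | $\min\{T,\ B^{1/4}T^{7/12}/\tau\}$ |
| $B>T^{7/9}$ | $\min\{T,\ T^{7/9}/\tau\}$ |

Theorem 2 with $v=\tilde O(T^{2/3})$ shows that the added terms are necessary, up to logarithmic factors in their size and in the boundary $T^{1/3}$. For $\tau>c_0$ they are $O(B^{1/3}T^{2/3})$. The term $B^{1/3}T^{2/3}$ is necessary by the argument of [7], recalled in Sec. 6.7.

In the corollaries, the upper bounds omit $\sqrt M\gamma^{5/6}$. The negative statements refer to the setting of Theorem 2, large $T$, and guarantees that hold with probability $0.9$.

**Corollary 1.** *With $v_0=T^{2/3}$, both $\mathrm{DynR}(T)$ and $V^+(T)$ are $\tilde O((1+B)^{1/3}T^{2/3})$ for all $B$ and all $\tau\ge T^{-1/9}$. For fixed $\kappa>0$, no algorithm achieves this bound on $\mathrm{DynR}(T)$ and $V(T)$ for all $B$ at margin $T^{-1/9-\kappa}$.*

**Corollary 2.** *With $v_0=T^{3/4}$, both $\mathrm{DynR}(T)$ and $V^+(T)$ are $\tilde O(T^{3/4}+B^{1/3}T^{2/3})$ on every feasible instance. For fixed $\kappa>0$, an algorithm with regret and violation $O(T^{3/4-\kappa})$ on all feasible stationary instances has regret $\Omega(T)$, with probability at least $0.3$, on some feasible instance with $B\le T^{3/4}$.*

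For $1\le B\le T$, Corollary 1 improves Theorem 1 of [1] by the factor $(T/B)^{1/12}$, under a stronger violation metric. In the same range, the bound of Corollary 2 is never of larger order than $B^{1/4}T^{3/4}$, and it needs no margin.

## 6 Performance Analysis of AUDIT

Below, $C$ denotes absolute constants that do not depend on $c$.

### 6.1 Concentration and Forecast Error

**Lemma 1.** *Let $(\zeta_b)$ be adapted and square-integrable, and let $\mathbb E_b$ denote expectation given the past of step $b$. With probability at least $1-2e^{-L}$, for all $N$,*
$$\Big|\sum_{b\le N}\big(\psi(\zeta_b)-\mathbb E_b\zeta_b\big)\Big|\le\sum_{b\le N}\mathbb E_b\zeta_b^2+L .$$
*If $\zeta_b\in[0,\frac12]$, this gives $\frac12\sum\mathbb E_b\zeta_b-L\le\sum\zeta_b\le\frac32\sum\mathbb E_b\zeta_b+L$.*

*Proof.* For all real $x$, $e^{\psi(x)}\le1+x+x^2$. Hence $\exp\sum_{b\le N}(\psi(\zeta_b)-\mathbb E_b\zeta_b-\mathbb E_b\zeta_b^2)$ is a supermartingale. Apply Ville's inequality, and repeat with $-\zeta_b$. ∎

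**Lemma 2.** *Let $\bar B=\max\{B,1\}$. With probability at least $1-M(2T+3)e^{-L}$,*
$$\mathrm{Est}:=\sum_{t\le T}\sum_i\|h_t^i-\hat h_t^i\|_{\pi_t}^2\le CML^2\gamma^{2/3}\bar B^{2/3}T^{1/3}.$$

*Proof.* Fix $i$. Except with probability $2Te^{-L}$, all $|\eta_t|\le\sqrt{2L}$, so all prediction residuals have size at most $Y$.

Let $h$ be in the unit ball. Expanding the update and using the non-expansiveness of the projection gives
$$(y_t-\theta_{s,t}(\omega_t))^2-(y_t-h(\omega_t))^2\le\|\theta_{s,t}-h\|_{\Gamma_{s,t-1}}^2-\|\theta_{s,t+1}-h\|_{\Gamma_{s,t}}^2+Y^2\|k_{\omega_t}\|_{\Gamma_{s,t}^{-1}}^2 .$$
The last squared norm is at most $\ln(\det\Gamma_{s,t}/\det\Gamma_{s,t-1})$. So expert $s$ has regret at most $1+Y^2\gamma$ on every interval starting at $s$.

The map $x\mapsto e^{-(y-x)^2/(2Y^2)}$ is concave for $|y-x|\le Y$. Jensen's inequality gives $\sum_{s\le t}w_{s,t+1}\le\sum_{s\le t}w_{s,t}$. New experts enter with weight $1$, so every weight is at most $T$. Thus, on every interval, the forecast has square-loss regret at most $1+Y^2\gamma+2Y^2\ln T\le CL^2\gamma$ against $h$.

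Let $z=(\gamma\bar B/T)^{1/3}$. Split $[1,T]$ greedily into at most $1+B/z$ intervals with internal variation at most $z$. Let $h_t'$ be the true function at the start of the interval containing $t$. Put $a_t=(h_t-\hat h_t)(\omega_t)$ and $a_t'=(h_t-h_t')(\omega_t)$, so that $|a_t'|\le z$. Summing the interval bounds,
$$\sum_t\big(a_t^2-a_t'^2+2\eta_t(a_t-a_t')\big)\le CL^2\gamma(1+B/z).$$
The process $\exp\sum_t\big(-\eta_t(a_t-a_t')/4-(a_t-a_t')^2/32\big)$ is a supermartingale. So, except with probability $e^{-L}$,
$$-2\sum_t\eta_t(a_t-a_t')\le\tfrac12\sum_t(a_t^2+a_t'^2)+8L .$$
It follows that $\sum_ta_t^2\le CL^2\gamma(1+B/z)+3Tz^2$. Since $\gamma\le T$, this is at most $CL^2\gamma^{2/3}\bar B^{2/3}T^{1/3}$. Finally, apply Lemma 1 to $a_t^2/8$, whose conditional mean is $\|h_t-\hat h_t\|_{\pi_t}^2/8$, and sum over $i$. ∎

### 6.2 Exploration and the Benchmark

We measure the forecast error in slot $t$ by
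$$e_t=\max_{\pi\in\Pi}\max_i\Big\{|h_t^i(\pi)-\hat h_t^i(\pi)|-\tfrac14\hat\Delta_t(\pi)\Big\}\in[0,2].$$

**Lemma 3.** *Let $P=P_t^j$. Then $\hat\Delta_t(P)\le\varepsilon_j$. Moreover, for any $\bar h^0,\dots,\bar h^m\in\mathbb H$,*
$$e_t\le\max_i\|h_t^i-\bar h^i\|_\infty+\frac{\varepsilon_j}4+\frac\gamma{\varepsilon_j}\sum_i\|\bar h^i-\hat h_t^i\|_{S_P}^2 .$$

*Proof.* Move from $P$ toward $\pi$. Optimality of $P$ and convexity of $\hat\Delta_t$ give
$$\hat\Delta_t(\pi)-\hat\Delta_t(P)\ge\frac{\varepsilon_j}\gamma\operatorname{tr}\big(S_P^{-1}(\Sigma_\pi-\Sigma_P)\big)\ge\frac{\varepsilon_j}\gamma\operatorname{tr}(S_P^{-1}\Sigma_\pi)-\varepsilon_j .$$
Taking $\pi=\hat\pi_t$ proves the first claim. For any $d\in\mathbb H$, Cauchy–Schwarz and $\sqrt{xy}\le x+y/4$ give
$$|d(\pi)|\le\|d\|_{S_P}\sqrt{\operatorname{tr}(S_P^{-1}\Sigma_\pi)}\le\frac\gamma{\varepsilon_j}\|d\|_{S_P}^2+\frac{\varepsilon_j+\hat\Delta_t(\pi)}4 .$$
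Take $d=\bar h^i-\hat h_t^i$. ∎

**Lemma 4.** *We always have $f_t^*\le\Phi_t+2\phi_te_t$. If $\tau>0$, then also $f_t^*\le\max\{\Phi_t,-1\}+3e_t/\tau$.*

*Proof.* Suppose $g_t^i(\pi)\le-x$ for all $i$, where $x\ge0$. Then $\hat G_t(\pi)\le\hat\Delta_t(\pi)/4+[e_t-x]_+$. By (3) and $\phi_t\ge1$,
$$f_t(\pi)\le\hat f_t(\pi)+\tfrac14\hat\Delta_t(\pi)+e_t\le\Phi_t+\phi_t[e_t-x]_++e_t .$$
The choice $\pi=\pi_t^*$, $x=0$ gives the first claim.

If $e_t\le\tau$, take $\pi=(1-e_t/\tau)\pi_t^*+(e_t/\tau)\pi_t^\circ$ and $x=e_t$. Since $f_t(\pi)\ge f_t^*-2e_t/\tau$, the second claim follows. If $e_t>\tau$, it follows from $f_t^*\le1\le-1+3e_t/\tau$. ∎

### 6.3 What the Audits Certify

Fix an epoch and a level $j$, and write $n=n_j$. For the probability estimates, we condition on the history at the start of the epoch and continue the run to slot $T$ with step 5 disabled. The actual epoch is an initial part of this run. Hence any inequality that holds for every number of blocks also holds in the actual epoch.

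Let $\beta_b=\sum_{t=t_b-n+1}^{t_b+n-2}B_t$ be the variation across $\mathcal W_b\cup\mathcal I_b$. Each $B_t$ occurs in at most two of these sums, and $\beta_b=0$ if $n=1$. Therefore
$$n\sum_b\beta_b\le4(n-1)B.\tag{4}$$

**Lemma 5.** *Condition on the past of block $b$ and on its auditing slot $s$. Let $P=P_s^j$, $u_s=\mathbb EU$, and $\bar h^i=\frac1n\sum_{t\in\mathcal I_b}h_t^i$. Then $u_s\ge0$,*
$$\sum_i\|\bar h^i-\hat h_s^i\|_{S_P}^2-\frac{8M}T\le u_s\le2\sum_i\|h_s^i-\hat h_s^i\|_P^2+4M\beta_b,$$
*and $\mathbb EU^2\le CMJu_s+CM^2J^2\gamma/n^2$.*

*Proof.* Fix $i$, and put $d_t=h_t^i-\hat h_s^i$, $S=S_P$ and $\Sigma=\Sigma_P$. Whatever happened earlier in the block, slot $t$ has label $j$ with probability $1/(2J)$, and its beam is then drawn from $P$. So the pairs $(Z_t,\xi_t(r_t^2-\sigma^2))$ are independent across $t\in\mathcal I_b$. Their means are $\mu_t=S^{-1/2}\Sigma d_t$ and $\|d_t\|_P^2$.

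We have $S-2I/T\preceq\Sigma S^{-1}\Sigma\preceq\Sigma$, so $\|\mu_t\|\le\|d_t\|_P\le2$. Let bars denote block averages. Using $\|\bar d\|\le2$,
$$\|\bar d\|_S^2-\frac8T\le\|\bar\mu\|^2\le\mathbb EU^i\le\Big(\frac1n\sum_t\|d_t\|_P\Big)^2\le4 .$$
Also $\|d_t\|_P\le\|h_s^i-\hat h_s^i\|_P+\min\{\beta_b,2\}$. Summing over $i$ proves the bounds on $u_s$.

Let $W_t=Z_t-\mu_t$. Its covariance is at most $10J\,S^{-1/2}\Sigma S^{-1/2}$, which has norm at most $10J$ and trace at most $10J\gamma$. The variable $n^2(U^i-\mathbb EU^i)$ is the sum of three terms:

- $\sum_{t\ne t'}\langle W_t,W_{t'}\rangle$, with second moment at most $200n^2J^2\gamma$;
- $2\sum_t\langle W_t,n\bar\mu-\mu_t\rangle$, with second moment at most $80J(n^3\|\bar\mu\|^2+4n)$;
- the centered diagonal sum, with second moment at most $68Jn$.

Together with $(\mathbb EU^i)^2\le4\mathbb EU^i$, these give $\mathbb E(U^i)^2\le CJ\,\mathbb EU^i+CJ^2\gamma/n^2$. Now use $U^2\le M\sum_i(U^i)^2$. ∎

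**The good event.** Apply Lemma 1 to $\zeta_b=U/R_j$, conditioning just before block $b$ may be activated. The conditional means sum to
$$\Lambda_j=\frac{2^{-j}}{nR_j}\sum_su_s=\frac\gamma{\varepsilon_j^2T}\sum_su_s,$$
where $s$ ranges over the windows of all completed blocks, active or not. By Lemma 5, the conditional second moments sum to at most
$$\frac{CMJ}{R_j}\Lambda_j+\frac Tn\cdot\frac{2^{-j}CM^2J^2\gamma}{(nR_j)^2}=\frac{CMJ}{R_j}\Lambda_j+\frac{CM^2J^2\gamma^3}{n8^j\varepsilon^4T}.$$
By (2), $R_j\ge A^2/\gamma$. By the choice of $n_j$, $n8^j\varepsilon^4T\ge A^4$. For large $c$ the display is therefore at most $\Lambda_j/2+1$. Lemma 1 gives, at all times,
$$|X_j-\Lambda_j|\le\tfrac12\Lambda_j+L+1.\tag{5}$$

Next let $s_b$ be the slot audited by block $b$. Apply Lemma 1 to $\mathbf 1\{b\text{ active}\}(3\varepsilon_j+8e_{s_b})/(6\varepsilon_j+32)\in[0,\frac12]$. For the blocks started so far, and $s$ ranging over their windows, we get
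$$n\sum_{b\text{ active}}(3\varepsilon_j+8e_{s_b})\le\tfrac32\,2^{-j}\sum_s(3\varepsilon_j+8e_s)+nL(6\varepsilon_j+32).\tag{6}$$

There are at most $T$ epochs and $J\le T$ levels. So Lemma 2, (5) and (6) all hold except with probability $(M(2T+3)+4T^2)e^{-L}\le\delta$. We work on this event through Sec. 6.5.

**Lemma 6.** *In every epoch, $\sum_te_t\le18LA\max\{v,H(B,v)\}$.*

*Proof.* Fix $j$. Rule (c) ensures $X_j\le2L+1$ throughout the epoch, so (5) gives $\Lambda_j\le7L$. For $s$ in the window of a completed block $b$, Lemmas 3 and 5 give
$$e_s\le\beta_b+\frac{\varepsilon_j}4+\frac\gamma{\varepsilon_j}\Big(u_s+\frac{8M}T\Big).$$
At most $2n_j$ slots of the epoch lie outside these windows. By (4) and (2),
$$\sum_te_t\le4(n_j-1)B+\Big(\frac14+7L\Big)\varepsilon_jT+\frac{8M\gamma}{\varepsilon_j}+4n_j\le4(n_j-1)B+8LA\,2^jv .$$
Take the least $j\ge1$ with $2^jv\ge H(B,v)$. Then $j\le J$ and $2^jv\le2\max\{v,H(B,v)\}$.

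If $H(B,v)=T/v^{1/3}$, then $8^jv^4\ge T^3$ and $n_j=1$. Otherwise $(2^jv)^4\ge BT^3/v$, so $(n_j-1)B\le BT^3/(8^jv^4)\le2^jv$. In both cases $\sum_te_t\le9LA\,2^jv$. ∎

### 6.4 Cost and Termination of an Epoch

**Lemma 7.** *Write $H=H(B,v)$. An epoch contributes $O(L^2A\max\{v,H\})$ to $V^+(T)$. If $H\le v$, its regret is $O(LAv)$ and rule (b) does not fire. If $H>v$ and $\tau>0$, its regret is $O(LAH/\tau)$.*

*Proof.* Rule (a) ensures $\sum_t\hat\Delta_t(\pi_t)\le140K+3\le141K$. Put $x_t=\hat\Delta_t(\pi_t)+2e_t$. By Lemma 6,
$$\sum_tx_t\le177LA\max\{v,H\}.$$
By the definition of $e_t$, both $|f_t(\pi_t)-\hat f_t(\pi_t)|$ and $|G_t(\pi_t)-\hat G_t(\pi_t)|$ are at most $x_t$. It is therefore enough to bound $\sum_t\hat G_t(\pi_t)$ and $\sum_t(f_t^*-\hat f_t(\pi_t))$.

Lemma 4, identity (3) and $f_t^*\ge-1$ give
$$\max\{q_t,\ f_t^*-\hat f_t(\pi_t)\}\le\phi_t\big(x_t-\hat G_t(\pi_t)\big).\tag{7}$$

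*Violation.* The slots with $\phi_t\le T$ form an initial segment of the epoch, at whose end $\phi\le2T$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, these slots contribute at most $360K\ln(2T)$ to $\sum_t\hat G_t(\pi_t)$. The left side of (7) is at least $-2$, so every other slot has $\hat G_t(\pi_t)\le x_t+2/T$. This proves the violation bound.

*Regret when $H\le v$.* Here $\sum_tx_t\le180K$, and $\phi_t$ is nondecreasing. The dual update gives $\phi_t\hat G_t(\pi_t)=180K(\phi_{t+1}-\phi_t)$. Summed up to any slot $t'$, the right side of (7) is thus at most
$$180K\phi_{t'+1}-180K(\phi_{t'+1}-1)=180K .$$
This bounds the regret and shows that rule (b) does not fire.

*Regret when $H>v$.* Rule (b) ensures $\sum_tq_t\le180K+2$. Lemma 4 gives $f_t^*-\hat f_t(\pi_t)\le q_t+3e_t/\tau$. Apply Lemma 6. ∎

**Lemma 8.** *No stopping rule fires in an epoch with $v\ge B^{1/3}T^{2/3}$.*

*Proof.* Here $\bar B\le v^3/T^2$, so $H(B,v)^4\le v^2T\le v^4$. By Lemmas 6 and 7, $\sum_te_t\le18K$ and rule (b) does not fire. Moreover, for large $c$,
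$$(n_j-1)B\le T/v\le T^{1/3},\qquad \mathrm{Est}\le CML^2\gamma^{2/3}v^2/T\le\varepsilon^2T/\gamma.\tag{8}$$

*Rule (c).* Labels above $J$ always use $Q_t$, so $\pi_t\ge2^{-j-1}P_t^j$ pointwise. Lemma 5, (4), (8) and (2) give
$$\Lambda_j\le\frac{\gamma}{4^j\varepsilon^2T}\big(2^{j+2}\mathrm{Est}+16MT^{1/3}\big)\le2+\frac{4M\gamma}{A^2}\le3 .$$
By (5), $X_j\le L+5.5\le2L$.

*Rule (a).* We must bound the current gap of a frozen design. Let $\ell_t=G_t-f_t/\phi_t$. Then $|\ell_t-\hat\ell_t|\le\hat\Delta_t/2+2e_t$ on $\Pi$. For $P=P_s^j$ with $s\le t$, this gives
$$\tfrac12\hat\Delta_t(P)-4e_t\le\ell_t(P)-\ell_t(\hat\pi_t),\qquad \ell_s(P)-\ell_s(\hat\pi_t)\le\tfrac32\hat\Delta_s(P)+4e_s .$$
Combining these with Lemma 3,
$$\hat\Delta_t(P_s^j)\le(3\varepsilon_j+8e_s)+8e_t+4\|\ell_t-\ell_s\|_\infty.\tag{9}$$
Sum (9), with $s=s_b$, over the slots $t$ of the epoch that lie in active level-$j$ blocks.

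- The first term is bounded by (6). Since $2^J<2T$, we have $n_j\varepsilon_j\le3\varepsilon T$. The sum is at most $4.5\varepsilon T+108K+18K+32LT^{1/3}\le128K$.
- The second term sums to at most $144K$.
- For the third term, $\|\ell_t-\ell_s\|_\infty\le2\beta_b+\phi_s^{-1}-\phi_t^{-1}$. The decrements of $1/\phi$ total at most $1$, and each is counted at most $2n_j$ times. By (4) and (8), the sum is at most $32(n_j-1)B+8n_j\le40T^{1/3}\le K$.

Each active level has weight $1/(2J)$ in $\pi_t$, and $\hat\Delta_t(Q_t)\le J\varepsilon$. By convexity,
$$\sum_t\hat\Delta_t(\pi_t)\le J\varepsilon T+\tfrac12\cdot273K<140K .\qquad∎$$

### 6.5 Proof of Theorem 1

Let $\bar v=\max\{v_0,B^{1/3}T^{2/3}\}$. By Lemma 8, every allowance used is at most $2\bar v$, so the allowances sum to at most $4\bar v$.

Since $H(B,2v)\le2^{-1/4}H(B,v)$, the values $H(B,v)$ sum to at most $7H(B,v_0)$ over the epochs. Also $H(B,v_0)\le B^{1/4}T^{7/12}\le\bar v$. Summing Lemma 7 gives $V^+(T)=O(L^2A\bar v)$.

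If $H(B,v_0)\le v_0$, then $H(B,v)\le v$ in every epoch, and the regret is $O(LA\bar v)$. Otherwise Lemma 7 bounds it by $O(LA(\bar v+H(B,v_0)/\tau))$. The regret is also always at most $2T$. Substituting the value of $A$ completes the proof. ∎

### 6.6 Proof of Theorem 2

The kernel matrix is nonsingular, so every function on $\mathcal C$ lies in $\mathbb H$ and satisfies $\|h\|\le\kappa_0\|h\|_\infty$ for some $\kappa_0\ge1$. Let $c_0=1/(5\kappa_0)$, $H=H(B,v)$ and $a=c_1H/T$. The constant $c_1\le c_0$ is fixed below, and $c_2=c_0c_1/24$. Then $a\le c_0$ and $aT\ge8v$.

*Stationary instance.* Choose two beams $\omega'$ and $\omega''$, and set

| Beam | $f$ | $g$ |
|---|---|---|
| $\omega'$ | $c_0$ | $\tau+a$ |
| $\omega''$ | $c_0$ | $\tau+2a$ |
| all others (quiet) | $0$ | $-\tau$ |

With $\lambda=c_0/(2\tau+a)\ge1/3$, every policy satisfies
$$f(\pi)-\lambda g(\pi)=\lambda\tau-\lambda a\,\pi(\omega'').$$
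The optimal value is therefore $\lambda\tau$, attained by mixing $\omega'$ with a quiet beam so that $g=0$.

Let $R^\circ$ and $V^\circ$ be the regret and signed violation of the played policies, evaluated on this instance. The identity gives $R^\circ+\lambda V^\circ=\lambda a\sum_t\pi_t(\omega'')$. So on the event $\mathcal E=\{R^\circ\le v,\ V^\circ\le v\}$,
$$\sum_t\pi_t(\omega'')\le4v/a,\qquad R^\circ\ge-\lambda v.\tag{10}$$
Under the stationary law $\mathbb P_0$, we have $\mathbb P_0(\mathcal E)\ge0.9$.

*Oscillating instances.* Cut time into blocks of length $n=\lceil4\kappa_0aT/B\rceil$, the last possibly shorter. On each block set $g_t(\omega'')=\tau+2a\pm2a$ with an independent fair sign, and change nothing else. Every such instance lies in the unit ball, has margin $\tau$, and has RKHS variation at most $4\kappa_0aT/n\le B$. Let $\mathbb P_1$ be the mixture over the signs.

*Indistinguishability.* Stop the transcript just before the first slot $t$ with $\sum_{s\le t}\pi_s(\omega'')>4v/a$. By (10), the stopped transcript, including the algorithm's internal randomness, determines whether $\mathcal E$ occurs.

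In the stopped transcript, let $N_b$ count the plays of $\omega''$ in block $b$, and let $W_b$ be the sum of $(y_t^1-\tau-2a)/\sigma$ over those plays. With $x=2a/\sigma$, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is
$$\prod_be^{-N_bx^2/2}\cosh(xW_b).$$
Under $\mathbb P_0$, the partial sums $W_{b,t}$ form a martingale. Hence $\mathbb E_0W_{b,t}^2\le\mathbb E_0W_b^2=\mathbb E_0N_b$. Each play raises the conditional fourth moment by $6W_{b,t-1}^2+3$, and a block has at most $n$ slots. So $\mathbb E_0W_b^4\le9n\,\mathbb E_0N_b$. The stopping rule gives $\sum_b\mathbb E_0N_b\le4v/a$.

Using $\ln\cosh u\ge u^2/2-u^4/12$, the stopped transcripts satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{x^4}{12}\cdot9n\cdot\frac{4v}a=\frac{48a^3vn}{\sigma^4}\le\frac{48}{\sigma^4}\big(c_1^3+4\kappa_0c_1^4\big).$$
The last step uses $a^3v\le c_1^3$ and $a^4vT/B\le c_1^4$, which both follow from (1). Choose $c_1$ so that this bound is at most $1/50$. Pinsker's inequality then gives $\mathbb P_1(\mathcal E)\ge0.8$.

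*Regret.* In a slot with a minus sign, the equal mixture of $\omega''$ and a quiet beam is feasible and earns $c_0/2=\lambda\tau+\lambda a/2$. In the other slots the optimum is at least $\lambda\tau$.

By symmetry, at least $T/2$ slots have a minus sign with probability at least $1/2$. So with probability at least $0.3$, this event and $\mathcal E$ both occur. The reward function is the same in all instances, so (10) then gives
$$\mathrm{DynR}(T)\ge R^\circ+\frac{\lambda aT}4\ge\frac{\lambda aT}8=\frac{c_0aT}{8(2\tau+a)}\ge c_2\min\Big\{T,\frac H\tau\Big\}.$$
Some fixed sign sequence attains this probability. ∎

### 6.7 Proofs of the Corollaries

*Corollary 1.* For $v_0=T^{2/3}$, the indicator in Theorem 1 is nonzero only if $B>T^{1/3}$. In that case
$$H(B,v_0)\le B^{1/3}T^{2/3}(BT)^{-1/12}\le B^{1/3}T^{2/3}\,T^{-1/9},$$
which proves the upper bound.

For the converse we may assume $\kappa\le1/9$, because an instance with a given margin also has every smaller margin. Apply Theorem 2 with $v=T^{2/3}\operatorname{polylog}T$, $B=T^{1/3+\kappa}$ and $\tau=T^{-1/9-\kappa}$. Then $H=\tilde\Theta(T^{2/3+\kappa/4})$, and the regret is $\tilde\Omega(T^{7/9+5\kappa/4})$. The claimed bound would be $\tilde O(T^{7/9+\kappa/3})$, a contradiction. ∎

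*Corollary 2.* For $v_0=T^{3/4}$ we have $H(B,v_0)\le T/v_0^{1/3}=v_0$, so the indicator vanishes for every $B$. For the converse, assume $\kappa<3/4$ and apply Theorem 2 with $\tau=0$, $B=T^{3/4}$ and $v=\Theta(T^{3/4-\kappa})$. Here $H(B,v)\ge T^{3/4}$, so its hypothesis holds for large $T$. ∎

*The leading term.* The known argument of [7] reads as follows in the setting of Theorem 2. Let $1\le B\le T$, $n=\lceil(T/B)^{2/3}\rceil$ and $a=c'n^{-1/2}$. Let $\chi$ equal $1$ at one beam and $-1$ elsewhere. Put $f_t=\pm a\chi$, with an independent fair sign on each block of $n$ slots, and make the constraint inactive.

For small $c'$ the variation is at most $B$. By Pinsker's inequality, the two signs give laws within total variation $1/2$ inside a block. Each slot therefore has expected regret at least $a/2$, for a total of $\Omega(B^{1/3}T^{2/3})$. Taking $f_t=0$ and $g_t=a(1\mp\chi)$ gives the same bound for $V^+(T)$ at margin $0$.

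## 7 Conclusions and Future Work

With Gaussian noise of known variance, AUDIT improves the bounds of [1] to $\tilde O(B^{1/3}T^{2/3})$ for every unknown $B\ge1$ and every unknown margin of at least $T^{-1/9}$. For smaller margins, Theorems 1 and 2 identify the additional regret up to logarithms, for a fixed codebook with at least three beams and a nonsingular kernel matrix.

Three questions remain. We do not know the best dependence on $\gamma$ and $m$. The audit statistic uses the noise variance, so our proof does not cover unknown noise levels. Finally, Theorem 1 requires $v_0\ge T^{2/3}$, so it does not recover the $\sqrt T$ rate on stationary channels, although Theorem 2 applies to that range.
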